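# NONEXISTENCE OF OPTIMAL POLICIES IN A SINGULAR CONTROL PROBLEM WITH DURABILITY AND HABIT FORMATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hindy, Huang, and Zhu (1993) leave open whether their consumption and investment problem has an optimal policy adapted to the information in prices. We show that under their hypotheses it need not. For a suitable Black–Scholes market and suitable decay rates, we construct a felicity function for which no admissible policy is optimal from *any* initial state with positive wealth. The felicity is bounded, continuously differentiable, independent of time, and strictly increasing and concave in each argument separately. It can be taken arbitrarily $C^1$-close to a jointly concave function. On a larger filtration, the supremum is attained by trading the same two securities. Optimal consumption comes in gulps that can accumulate, and their timing is not determined by the path of prices.

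## 1 Introduction

Hindy, Huang, and Zhu (1993), henceforth HHZ, study a consumer who derives felicity from two exponential averages of past purchases: the stock of a durable good and the standard of living. The economics of the model is developed in Hindy, Huang, and Zhu (1997). The results of HHZ on convergence of numerical policies assume that an optimal policy exists. Their concluding section poses existence as an open question, and observes that the controls produced by weak convergence might not be adapted to the information in the economy.

We show that this obstruction is real. HHZ require the felicity to be concave in each argument separately. Under that hypothesis an optimal admissible policy can fail to exist, at all initial states with positive wealth at once.

Earlier existence theorems are of two kinds. Under *joint* concavity, adapted optima are obtained by convex compactness or by conditioning on the Brownian path; see Bank and Riedel (2001) and Li and Žitković (2017). Without it, compactness gives optima on an enlarged probability space; see Haussmann and Suo (1995) and Budhiraja and Ross (2006).

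The possibility that an enlargement is indispensable goes back to the stochastic equation of Tsirelson (1975). Control problems connected with equations that have no strong solution appear in Jacka and Mijatović (2017), Wang and Zhang (2018), and Cox and Robinson (2023). In those problems the controller chooses a volatility. Here the two stocks have deterministic linear dynamics, and risk enters their optimal control only through the price of consumption. The objective cannot depend on the noise, so it cannot simply reward adherence to a prescribed pathological equation.

The mechanism is as follows. Let $b$ measure how far the shadow price of consumption lies below a critical level. For small $b>0$, our consumer buys in gulps at times that satisfy, very nearly,

$$t_{k+1}=t_k+t^*(b_{t_k}),$$

where $t^*(b)$ is a little smaller than $b^2$. Infinitely many gulps then occur just after $b$ leaves zero. Two such sequences that differ by $d$ at one step sample prices that differ by about $\sqrt d$, so small discrepancies are amplified. The phase of the sequence thus depends on the infinitesimal beginning of the excursion, which is impossible for a function of the Brownian path. The same square-root amplification occurs in the iterated Brownian motions of Curien and Konstantopoulos (2014). Most of our work consists in proving that *every* optimal plan follows the recursion accurately enough.

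Section 2 states the problem and the main theorem. Section 3 constructs the felicity, and section 4 localizes the value function. Section 5 derives the recursion, and section 6 proves nonexistence.

## 2 Statement of the Control Problem

### 2.1 Financial Market

A bond earns interest at rate $r$. A stock follows a geometric Brownian motion with drift $\mu$ and volatility $\sigma$, driven by $B$. Let $\mathbf F$ be the completed filtration of the stock price, and let $\theta=(\mu-r)/\sigma>0$. We take $r$ equal to the discount rate $\delta\le1$. For $p>0$, put

$$P_t=p\exp(-\theta B_t-\theta^2t/2).$$

Then $e^{-\delta t}P_t/p$ is the state price density.

### 2.2 Admissible Controls

A policy consists of an increasing right-continuous cumulative consumption $C$, with $C_{0-}=0$, and a portfolio proportion $A$. It is *admissible* if it is $\mathbf F$-adapted, $EC_t$ grows at most polynomially, and wealth, given by

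$$dW=(r+A(\mu-r))W\,dt+\sigma AW\,dB-dC,$$

remains nonnegative. A *weak policy* is defined in the same way, with $\mathbf F$ replaced by any filtration in which $B$ is a Brownian motion.

### 2.3 Objective Functional

The stocks obey $dy=\lambda(dC-y\,dt)$ and $dz=\beta(dC-z\,dt)$. The value $J(W,y,z)$ is the supremum of $E\int_0^\infty e^{-\delta t}u(y_t,z_t)\,dt$ over admissible policies. The hypotheses of HHZ are:

**(H)** $0\le u\le K(y+z)$, and $u$ is strictly increasing, concave, and differentiable in each variable separately.

**Theorem 1** *Let $\lambda=1$ and $\beta=2$. There are $r=\delta>0$, $\theta>0$, and a bounded $C^1$ function $u$ satisfying (H), such that for all $W>0$ and $y,z\ge0$:*

*(i) No admissible policy attains $J(W,y,z)$.*

*(ii) Some weak policy attains $J(W,y,z)$, and none exceeds it.*

*(iii) If the utilities of admissible policies tend to $J(W,y,z)$, their consumptions $C^n_t$ cannot converge in probability for almost every $t$.*

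*The function $u$ can be chosen within any prescribed $C^1$ distance of a jointly concave function.*

We write $X\lesssim Y$ for $X\le KY$, and $X\asymp Y$ for bounds in both directions. We use the state $x=(q,a)$, where $q=y-z/2-1/2$ and $a=z-y$. Then

$$dq=a\,dt,\qquad da=dC-(1+3a+2q)\,dt.\tag{1}$$

We call $q$ the *height* and $a$ the *speed*. Near $x=0$, the state moves like a ball under unit gravity which consumption kicks upward. Consumption at unit rate holds it at the origin.

### 2.4 The Dual Problem

A *plan* is a consumption process adapted to some filtration in which $B$ is a Brownian motion. It is *strong* if it is $\mathbf F$-adapted. Its *cost* is $p^{-1}E\int e^{-\delta t}P\,dC$, and its *payoff* is $E\int e^{-\delta t}(u\,dt-P\,dC)$.

The consumption of a weak policy costs at most $W$. Conversely, martingale representation finances every bounded strong plan that costs at most $W$; see Cox and Huang (1989). Let $V(p,x)$ be the supremum of the payoff over bounded strong plans.

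**Proposition 1** *Let $u\ge0$ be bounded, $C^1$, and strictly increasing, with $|\nabla u|\lesssim e^{-(y+z)/4}$.*

*(a) For every plan of finite cost,*

$$\int_{[0,t]}e^{-\delta s}(u\,ds-P\,dC)+e^{-\delta t}V(P_t,x_t)$$

*is a supermartingale starting from $V(p,x)$ at time $0-$. Plans with payoff $V(p,x)$, which we call optimal, exist and make it a martingale. For one of them, every martingale of the filtration is a constant plus a stochastic integral with respect to $B$.*

*(b) For an optimal plan, with a constant independent of $\delta$ and $\theta$,*

$$y_t\lesssim ye^{-t}+\sup_{s\le t}e^{s-t}\big(1+\log^+(1/P_s)\big),\qquad z_t\le ze^{-2t}+2y_t.\tag{2}$$

*(c) For every $W>0$ there is a $p$ such that $J=V(p,x)+pW$ and all optimal plans cost $W$.*

Proof. (a) The function $V$ is bounded, convex in $p$, and uniformly Lipschitz in $x$. It dominates the value of an immediate gulp and the value of waiting for a fixed time. The supermartingale property follows for plans that consume only on a time grid. For a general plan, postpone consumption to the next grid point, which lowers the cost, and refine the grid.

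Along a maximizing sequence the costs are bounded, so the laws of $(B,C)$ are tight when $C$ carries the topology of vague convergence. The payoff is upper semicontinuous, and $B$ remains a Brownian motion in the limiting canonical filtration. Hence the optimal laws form a nonempty compact convex set. This set is a face of the set of laws under which $B$ is a martingale. By the theorem of Jacod and Yor (1977), an extreme point of the latter set has a trivial initial $\sigma$-field and the predictable representation property with respect to $B$. Choose an extreme optimal law.

(b) On an optional set of times, withdraw a small fraction of consumption, and restore $e^{-1}$ of it one unit of time later. After that delay, neither stock is lower. Per unit withdrawn at $t$, the saving is at least $e^{-\delta t}P_t/2$, while the utility lost is $\lesssim e^{-\delta t}e^{-y_t/24}$. Thus $P_t\lesssim e^{-y_t/24}$ for $dC$-almost every $t$, which gives (2).

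(c) Waiting shows that $EV(P_t,x)-V(p,x)\le O(t)$. A kink of the convex function $V(\cdot,x)$ would make the left side of order $\sqrt t$. So $V_p$ exists and is continuous.

Since $V$ is bounded, $V_p\to0$ as $p\to\infty$. Also $V(0+,x)=\sup u/\delta$, which plans of bounded cost cannot approach, so $V_p\to-\infty$ as $p\to0$. Choose $p$ with $-V_p=W$.

Optimal plans then cost $W$, and the costs of nearly optimal bounded strong plans tend to $W$. Scaling the latter by factors tending to one gives $J\ge V+pW$. The budget constraint gives the reverse inequality. ∎

## 3 The Felicity Function

### 3.1 Construction

Put

$$\kappa=10^{-6},\qquad \alpha=\frac1{2+\kappa},\qquad I=q+\frac{a^2}2,\qquad \|x\|=|a|+|q|^{1/2}.$$

Define

$$c_0=\frac{2}{2+\alpha}(8I)_+^{1+\alpha/2}+(q_-)^{21/20},\qquad c_1(x)=\min_{x'}\{c_0(x')+|x-x'|/100\}.$$

The function $c_1$ is convex, $C^1$, and Lipschitz with constant $1/100$. It is positive off the origin and equals $c_0$ near the origin.

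Let $\psi$ be smooth and convex, with $\psi=0$ on $(-\infty,-2]$ and $\psi(\xi)=1+\xi$ for $\xi\ge0$. For small $x$, set

$$S_0=-a\,I^{1/5}|a|^{11/5}\psi\big(q/|a|^{11/5}\big),$$

with $S_0=0$ where $a=0$ or $\psi=0$. For $q\ge0$ this is $-aI^{1/5}(q+|a|^{11/5})$.

Let $m$ be a smooth odd function with small range and bounded positive derivative, equal to the identity near zero. For small $\eta>0$, put $S(x)=\eta S_0(m(q),m(a))$. This function is bounded, Lipschitz, and $C^1$. Since $\psi(\xi)-\xi\psi'(\xi)\ge0$,

$$-S_a\ge0,\qquad -S_a\gtrsim q^{6/5}\ \text{ on bounded subsets of }\{q\ge0\},\qquad |S|\lesssim|a|^{3.6}\ \text{ for }q\le0.\tag{3}$$

Set $L=\delta S-aS_q+(1+3a+2q)S_a$. Let $\chi$ be a smooth cutoff, equal to one near $x=0$. We take it supported where $c_1=c_0$, $m$ acts as the identity, and $|a|<1/4$. Finally, define

$$u_0=\frac{1+\delta}2\,y+\frac{2+\delta}4\,z-c_1+\chi L+\text{const},\qquad u=\Theta(u_0).\tag{4}$$

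The constant makes $u_0$ vanish at $y=z=0$, and $\Theta(0)=0$, $\Theta'(\xi)=\min(1,e^{10-\xi})$.

**Lemma 1** *For small $\eta$, uniformly in $\delta\le1$, the function $u$ satisfies (H) and the assumptions of proposition 1. It is within $O(\eta)$ in $C^1$ of a jointly concave function.*

Proof. Up to factors, the $y$ and $z$ directions are $\partial=\partial_q-k\partial_a$ with $k=1,2$. On the support of $\chi$,

$$\partial^2c_0\gtrsim\|x\|^{\alpha-2}\quad(q>0),\qquad \partial^2c_0\gtrsim|q|^{-19/20}\quad(q<0).$$

Assign weight two to $q$ and weight one to $a$. For $q\ge0$, the function $L/\eta$ equals $(a^2-q)I^{1/5}$ plus homogeneous terms of weight at least $2.6$. Moreover,

$$\partial_q^2\big[(a^2-q)I^{1/5}\big]=-\tfrac2{25}I^{-9/5}\big(3q+\tfrac92a^2\big)\le0.$$

All remaining terms in $\partial^2L$ are $O(\eta\|x\|^{-1.4})$, and $\alpha-2<-1.4$.

For $q<0$, the function $L$ vanishes unless $|q|\le2|a|^{2.2}$. There $L=O(\eta|a|^{2.4})$, and each derivative costs at most a factor $|a|^{-2.2}$. Hence $|\partial^2L|\lesssim\eta|a|^{-2}\lesssim\eta|q|^{-10/11}$, with constants independent of $\eta$.

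In both regions $\nabla L=O(\eta\|x\|^{0.2})$, and $L$ is $C^2$ off the origin. So, for small $\eta$, the function $u_0$ is $C^1$, Lipschitz, and separately concave, with partial derivatives at least $1/4$. Composition with $\Theta$ gives the stated properties. For $\eta=0$, the function $u$ is jointly concave. ∎

### 3.2 A Normal Form

Fix $\eta$, and put $c=c_1+(1-\chi)L+(u_0-u)$. For small $\eta$,

$$c=c_0\gtrsim\|x\|^{2+\alpha}\ \text{ near the origin},\qquad c\asymp|x|\ \text{ elsewhere}.$$

Let $\Pi_t$ be the cumulative decrease of $S$ caused by consumption. It is increasing by (3), and we call it the *friction*. The chain rule gives

$$\int_0^\infty e^{-\delta t}L\,dt=S(x)-\int e^{-\delta t}d\Pi.$$

Put $k_\delta=(1+\delta)(2+\delta)$ and $b_t=k_\delta(1-P_t)/12$. The process $b$ is a martingale. By Fubini's theorem,

$$E\int e^{-\delta t}P\,dC=k_\delta E\int e^{-\delta t}P\,(q+\tfrac12)\,dt-p(2+\delta)y+\tfrac p2(1+\delta)z.$$

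The same identity holds with $P\equiv1$. The linear part of (4) contributes $y/2+z/4+E\int e^{-\delta t}dC$ to utility. Consequently

$$V=\frac{\text{const}}\delta+\frac y2+\frac z4+(p-1)\Big[(2+\delta)y-\frac{1+\delta}2z-\frac{k_\delta}{2\delta}\Big]+S(x)+U(b,x),$$

where

$$U(b,x)=\sup E\int e^{-\delta t}\big[(12b_tq_t-c(x_t))\,dt-d\Pi_t\big].\tag{5}$$

Proposition 1(a) transfers to (5) for plans whose mean grows polynomially. In particular, it applies to optimal plans, by (2). We call $12bq-c$ the *reward rate*, and $c\,dt+d\Pi$ the *charge*. Since $0\le V\lesssim1/\delta$,

$$|U|\lesssim(1+p)(\delta^{-1}+|x|),\qquad U\le K/\delta-|x|/K\ \text{ for small }|b|.\tag{6}$$

Write $v(b)=U(b,0)$ and $H_tf(b)=e^{-\delta t}Ef(b_t)$. Resting at the origin earns zero. Hence $v\ge0$, and $e^{-\delta t}v(b_t)$ is a supermartingale.

### 3.3 Two Properties of the Dynamics

**Lemma 2** *For small $x$, there are deterministic plans leading from $0$ to $x$ and from $x$ to $0$. They take time $\lesssim\|x\|$, keep $c\lesssim c(x)$, and incur friction $\lesssim\|x\|^{3.6}$. If $0\le q\le2s^2$, the first takes time $\lesssim s$ when $a\ge-s$, and the second takes time $\lesssim s$ when $a\le s$.*

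Proof. If $q\le0$ and $a$ is at least the speed of free fall from the origin at that height, fall to height $q$ and take one gulp. Otherwise, the free trajectory through $x$, followed backward, leaves height zero with positive speed. Take the gulp that starts this trajectory. The return trip is symmetric.

Along these paths, $I$ changes by $O(\|x\|^3)$ between gulps, and the depth never exceeds $q_-$. All gulps occur at $q\le0$, so (3) bounds the friction. The times follow from (1). ∎

**Lemma 3** *There is a $K_0$ such that, for small $\varrho\le t$, any path with $\|x_t\|>K_0\varrho$ satisfies $\int_{t-\varrho}^{t+\varrho}c\gtrsim\varrho^{3+\alpha}$. If also $q\le0$ on this interval, the integral is $\gtrsim\varrho^{3.1}$.*

Proof. By (1), $f(\omega)=\omega^2q_{t+\log\omega}+(\omega-1)^2/2$ is convex. Suppose $\int_{t-\varrho}^{t+\varrho}|q|\le\varrho^3$. Then $\int_{|\omega-1|\le\varrho/2}|f|\lesssim\varrho^3$, and convexity gives $|f(1)|\lesssim\varrho^2$ and $|f'(1+)|\lesssim\varrho$. That is, $\|x_t\|\lesssim\varrho$.

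So, for large $K_0$, the integral of $|q|$ exceeds $\varrho^3$. At least $\varrho^3/2$ of it comes from times when $|q|\ge\varrho^2/4$. At those times $c\gtrsim\varrho^\alpha|q|$, and $c\gtrsim\varrho^{0.1}|q|$ if $q<0$. ∎

## 4 Analysis of the Value Function

We show that, for small $|b|$, no state is worth much more than the origin.

### 4.1 Scales

For small $w>0$, put

$$T=w^{2+\kappa},\qquad \rho=\frac{\alpha}{2+\alpha}\,wT^2,\qquad \bar\rho=K\rho,$$

with $K$ so large that

$$12|b||q|\le\bar\rho+c/2\qquad\text{for }|b|\le8w.\tag{7}$$

For a small $w_0$, to be fixed at the end of this section, choose

$$\delta=w_0^{10},\qquad\theta=w_0^{20}.$$

Define

$$\Delta=\delta^{-1}(w/w_0)^{2+0.98\kappa},\qquad \Delta^*=\delta^{-1}(w/w_0)^{2+0.01\kappa},\qquad G=\bar\rho\Delta,\qquad G^*=\bar\rho\Delta^*.$$

For $w\le w_0$, we have $\Delta\le\Delta^*\le1/\delta$, $T/\Delta\le w^{\kappa/50}$, and $\theta\sqrt{\Delta^*}\le w^{1+\kappa/200}$. In this section, constants do not depend on $w_0$.

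Call a quantity *negligible* if it is $O(w^k)$ for every $k$. Outside an event of negligible probability, $b$ moves by $o(w)$ during time $3\Delta^*$. By (2) and (6), all the random variables below have second moments that are polynomial in $1/w$. Such events therefore contribute negligible amounts, and we omit them.

Set

$$\Gamma(w)=\sup\{U(b,x)-v(b):\ |b|\le w,\ x\text{ arbitrary}\}.$$

### 4.2 The Cost of Delay

**Lemma 4** *Let $w\le w_0$ and $|b|\le3w/2$, and suppose $\Gamma(2w)\lesssim G$. Then, at $b$:*

*(a) $v-H_tv\lesssim\bar\rho t+G$ for $t\le3\Delta^*$.*

*(b) $H_tv-H_{t+s}v\lesssim(s/\Delta)^{1/2}G$ for $s,t\le\Delta$.*

*(c) If $x$ is small, $U(b,x)\ge v(b)$, and $s/\Delta\lesssim w^{\kappa/50}$, then $U(b,x)-H_sU(\cdot,x)\lesssim(s/\Delta)^{1/4}G$.*

Proof. (a) Stop an optimal plan from the origin at time $t$, and use (7).

(b) Let $f=(v-H_\tau v)/\tau\ge0$. Comparison of Gaussian densities gives $H_{t'}f\lesssim(\Delta/t')^{1/2}H_{t''}f$ for $t'\le2\Delta\le t''\le3\Delta$. Integrate over $t'\in[t,t+s]$, average over $t''$, and let $\tau\downarrow0$. The left side of (b) is then $\lesssim(s/\Delta)^{1/2}(H_{2\Delta}v-H_{3\Delta}v)$, and (a) applies.

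(c) Take an optimal plan from $(b,x)$, and put

$$\Xi=\int_0^\Delta e^{-\delta t}\big[(c-12b_tq_t)\,dt+d\Pi\big]+e^{-\delta\Delta}(v-U)(b_\Delta,x_\Delta).$$

Then $E\Xi=H_\Delta v(b)-U(b,x)\le0$.

Let $Y=w^{-\kappa/1000}$. The event $\{\sup_{t\le\Delta}|B_t|\le Y\sqrt\Delta\}$ has a negligible complement. On this event, (7) gives $\Xi+KG\gtrsim\int_0^\Delta c\,dt$. Hence

$$E\Big[|\Xi|+\int_0^\Delta c\,dt\Big]\lesssim G.\tag{8}$$

For $|\xi|\le Y\sqrt s$, consider $P'_t=P_t\exp(-\theta\xi(1-t/\Delta))$, and let $b'_t$ correspond to it. Under the density

$$Z=\exp\big(\xi B_\Delta/\Delta-\xi^2/(2\Delta)\big),$$

this is a price process starting at $pe^{-\theta\xi}$, and $P'_\Delta=P_\Delta$. Using the same consumption in this market gives

$$H_\Delta v(b'_0)-U(b'_0,x)\le E\Big[Z\Big(\Xi+12\int_0^\Delta|b_t-b'_t|\,|q_t|\,dt\Big)\Big].$$

On the event above,

$$|Z-1|\lesssim Y^2(s/\Delta)^{1/2}\lesssim(s/\Delta)^{1/4},\qquad |b_t-b_t'|\lesssim w(s/\Delta)^{1/2}.$$

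By (7) and (8), the right side is at most $E\Xi+O((s/\Delta)^{1/4}G)$. Average over $\xi$ distributed as $B_s+\theta s/2$, and discount by $e^{-\delta s}$. We obtain

$$H_{\Delta+s}v-H_sU(\cdot,x)\le H_\Delta v-U(b,x)+O((s/\Delta)^{1/4}G).$$

Now use (b). ∎

Suppose a plan of lemma 2 leads from $0$ to $x$ in time $s$. By (7),

$$v\ge H_sU(\cdot,x)-O\big(s(c(x)+\bar\rho)+\|x\|^{3.6}\big).$$

Under the assumptions of lemma 4, with $s/\Delta\lesssim w^{\kappa/50}$, it follows that

$$U-v\lesssim s(c(x)+\bar\rho)+\|x\|^{3.6}+(s/\Delta)^{1/4}G.\tag{9}$$

Likewise, if the plan from $x$ to $0$ takes time $s$,

$$v-U\lesssim s(c(x)+\bar\rho)+\|x\|^{3.6}+(v-H_sv).\tag{10}$$

### 4.3 Localization

**Proposition 2** *If $w_0$ is small, then $\Gamma(w)\le2G(w)$ for all $w\le2w_0$.*

Proof. Let $w_0<w\le2w_0$, and stop when $|b|$ reaches $8w$. The expected discount factor at that time is negligible. By (6) and (7), $U\le\bar\rho/\delta$ up to a negligible term. This proves the claim in this range.

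Now let $w\le w_0$, and assume the claim at $2w$. Start an optimal plan from a state with $|b|\le w$ and $U>v$. Stop it when $c\le K\bar\rho$, or at time $\Delta$ if that comes first. Since $e^{-\delta t}v(b_t)$ is a supermartingale,

$$U-v\le E\Big[\int_0^\tau e^{-\delta t}(\bar\rho-c/2)\,dt+e^{-\delta\tau}(U-v)(b_\tau,x_\tau)\Big].$$

For a large absolute constant $K$, the bracket is negative on paths that never reach $\{c\le K\bar\rho\}$. On the other paths $\|x_\tau\|\lesssim T$, and (9) bounds the bracket by $O((T/\Delta)^{1/4}G)$. This is less than $G$ when $w_0$ is small. Induction completes the proof. ∎

### 4.4 Return to the Critical State

Put $n=w^{-\kappa/400}$ and $D=v-U$. Call a state *$w$-good* if $|b|\le w$ and $D\le n^{80}G^*$.

**Lemma 5** *Let $w\le w_0$, and start an optimal plan at a $w$-good state. Its expected charge on $[0,\Delta^*]$ is $\lesssim n^{80}G^*$. With probability $1-O(n^{-40})$, we have $D_t\le n^{40}G^*$ throughout $[\Delta^*,2\Delta^*]$.*

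Proof. Until time $2\Delta^*$, and while $|b|\le2w$, the process

$$\Gamma(2w)+e^{-\delta t}D_t+\bar\rho(2\Delta^*-t)+\int_0^te^{-\delta s}(\tfrac12c\,ds+d\Pi)$$

is a nonnegative supermartingale. This gives the first assertion.

Thus, with probability $1-O(n^{-80})$, there is a time before $\Delta^*$ at which $c\le n^{160}\bar\rho$. At the first such time, $\|x\|\lesssim n^{80}T$. By (10) and lemma 4(a),

$$D\lesssim n^{240}\bar\rho T+G\lesssim G^*.$$

Restart the supermartingale there and apply the maximal inequality. ∎

**Corollary 1** *Let $w_0$ be small, and let $w_1=2^{-k}w_0$ for any $k\ge0$. With positive probability, every optimal plan, from any $(p,x)$, reaches a $w_1$-good state with $b=0$.*

Proof. With positive probability, $P$ stays in $[1/2,2]$ for a long time and then equals one. By (2), $|x|$ is then bounded by an absolute constant. From such a state, consumption at unit rate followed by lemma 2 leads to the origin in bounded time and at bounded charge. Lemma 4(a) gives $D\lesssim1+G^*(w_0)\lesssim G^*(w_0)$. So the state is $w_0$-good.

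From a $w$-good state with $b=0$, the process $b$ has a zero in $[\Delta^*,2\Delta^*]$ with probability at least $1/4$. By lemma 5, with probability at least $1/8$ it has such a zero and the state there is $w/2$-good. Repeat this $k$ times. ∎

We now fix $w_0$, and with it the market and the felicity. Constants may depend on $w_0$ from here on.

## 5 The Consumption Cycle

### 5.1 Flights

Let $b>0$ be small. Evaluate $T,\rho,G,\Delta,\Delta^*$ at $w=b$, and put

$$\varepsilon=\sqrt T/b=b^{\kappa/2},\qquad \Lambda=\varepsilon^{-1/25},\qquad \Sigma=bT^3=T^{3+\alpha},$$

$$s=T^{1.01},\qquad h=s^2,\qquad \ell=T^{1.15},\qquad \vartheta=T^{0.002}\Sigma.$$

Then $\rho T\asymp\Sigma$, $\Delta\asymp\Lambda T$, and $G\asymp\Lambda\Sigma$. The powers of $1/\varepsilon$ that occur below are all smaller than $T^{-0.0001}$.

States are confined to a bounded set, as (2) permits. Estimates stated at $b$ remain valid, with the same thresholds, at $b'\in[b/2,3b/2]$.

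By (3) and lemma 3, two kinds of behavior are expensive:

$$\text{consuming }s\text{ at heights }\ge h\text{ incurs friction }\gtrsim T^{3.434};\tag{11}$$

$$\text{staying in }\{q<0,\ \|x\|>\ell/2\}\text{ for time }t\ge s\text{ incurs a charge }\gtrsim tT^{2.415}.\tag{12}$$

Both amounts exceed $T^{-0.05}\Sigma$.

An ideal flight of duration $t$ is the parabola $q_{t'}=t'(t-t')/2$. On it, $8I=t^2$. Its undiscounted expected reward is

$$R(b,t)=bt^3-\frac2{2+\alpha}\,t^{3+\alpha}.$$

The ratio $R/t$ has a unique, nondegenerate maximum at $t=T$, equal to $\rho$. Also $\rho'(b)=T^2$. Define

$$\Phi(b,t)=R(b,t)+H_tv(b).$$

Consider an excursion above $h$ with speeds $O(\Lambda T)$, during which at most $s$ is consumed. By (1), it differs from an ideal flight by $O(s)$ in speed and duration, and by $O(s\Lambda T)$ in height. Its reward differs from the ideal one by $O(\vartheta)$. The same holds for a path that starts at a height $O(sT)$ with speed $\gtrsim T$.

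**Lemma 6**

*(a) $v(b)\ge\Phi(b,t)-O(\vartheta)$ for $t\lesssim T$.*

*(b) If $a\ge\Lambda T$, then $U\le v-\Lambda^2\Sigma$.*

*(c) If $q\le2h$, then $U\le v+O(\vartheta)$.*

*(d) Let $h\le q\lesssim sT$ and $T/20\le a\le\Lambda T$. Let $t(x)$ be the time the uncontrolled path takes to come down to $h$. Let $F$ be the event that a given optimal plan consumes more than $s$ before it comes down to $h$. Then*

$$U(b,x)\le\Phi(b,t(x))+O(\vartheta)-\Sigma\Pr(F).$$

Proof. (a) Take a gulp at the origin, fly for time $t$, and take a second gulp to stop. The friction is $O(T^{3.6})$.

(b) The speed stays above $\Lambda T/2$ for a time of order $\Lambda T$. The resulting charge is $\gtrsim\Lambda^{3+\alpha}\Sigma$, whereas (7) and proposition 2 allow gains of only $O(\Lambda\Sigma)$.

(c) Stop on entering

$$\{0\le q\le2h,\ a\ge-s\}\cup\{\|x\|\le\ell\},$$

or at time $10s$. Until then $q\le2h$, so the reward is at most $O(bhs)$.

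On this set, (b) and (9) give $U\le v+O(\vartheta)$. Indeed, each of $s(\Lambda T)^{2+\alpha}$, $(\Lambda T)^{3.6}$, $\ell^{3.1}$, and $(s/\Delta)^{1/4}G$ is $O(\vartheta)$.

A path that avoids the set lies in $\{q<0,\|x\|>\ell\}$ during $[3s,10s]$. By (12), its charge far exceeds $G$.

(d) Off $F$, the path comes down at a time $\tau=t(x)+O(s)$. Since consumption raises later heights, $\tau\ge t(x)$. The reward is the ideal one up to $O(\vartheta)$, and (c) applies at $\tau$.

On $F$, stop at the time $\zeta$ when consumption exceeds $s$, and put $\tau=\max(\zeta,t(x))$. Replace the reward by that of the whole ideal flight, and replace $U$ at $\zeta$ by the conditional discounted expectation of $v(b_\tau)$. By proposition 2 and lemma 4(a), the error is $O(\Lambda^4\Sigma)$. The friction (11) exceeds this by more than $\Sigma$.

In both cases $\tau\ge t(x)$, so $Ee^{-\delta\tau}v(b_\tau)\le H_{t(x)}v(b)$. ∎

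Call $x$ *regular* at $b$ if $\|x\|\le\ell$, or if $0\le q\le2h$ and $-T^{0.999}\le a\le s$. The origin is regular. By (10) and lemma 4(b),

$$U(b,x)\ge v(b)-O(\vartheta)\qquad\text{for regular }x.\tag{13}$$

### 5.2 The Value of Time

The best flight depends on $g_t(b)=-\partial_tH_tv(b)$, because $\Phi_t=R_t-g_t$. For $0<\gamma<2$, let $(M_\gamma)$ denote the following assertion:

> For each $K$ and all small $b>0$, $|g_t(b)-\rho(b)|\lesssim\varepsilon^\gamma\rho(b)$ uniformly in $t\in[T/K,KT]$.

Fix $b$, freeze $T=T(b)$, and let $f=v-\Phi(\cdot,T)$. Regard $f$ as a function of $\xi$, where the price is $pe^{-\theta\xi}$.

**Lemma 7** *For $t\asymp T$,*

$$|g_t(b)-\rho(b)|\lesssim T\rho+T^{-3/2}\int e^{-|\xi|/\sqrt T}|f(\xi)|\,d\xi.$$

Proof. Since $H_tv\to0$ as $t\to\infty$, we have $v=\sum_{k\ge0}H_{kT}[R(\cdot,T)+f]$. The function $R(\cdot,T)$ is affine in $b$. Its contribution to $g_t(b)$ is therefore

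$$\frac{\delta e^{-\delta t}R(b,T)}{1-e^{-\delta T}}=\rho\,(1+O(T)).$$

The contribution of $f$ is a convolution with Fourier multiplier

$$\frac{\nu e^{-t\nu}}{1-e^{-T\nu}},\qquad \nu=\delta+\frac{\omega^2-i\theta\omega}2.$$

The singularity at $\nu=0$ is removable, and the other poles have $|\operatorname{Im}\omega|>2/\sqrt T$. On $|\operatorname{Im}\omega|\le1/\sqrt T$, the multiplier is $\lesssim T^{-1}\exp(-T(\operatorname{Re}\omega)^2/K)$. Shifting the contour bounds the kernel by $O(T^{-3/2}e^{-|\xi|/\sqrt T})$. ∎

**Lemma 8** *$(M_{1/5})$ holds.*

Proof. Let $N=\lceil\varepsilon^{-1/2}\rceil$. Follow an optimal plan from the origin until time $NT$, or until consumption at heights above $h$ exceeds $s$. Apart from a negligible event, $0<b_t\le\bar b=b(1+\varepsilon N)$.

At heights at most $h$, the reward rate is at most $O(bh)$. On an excursion above $h$, either $12\bar bq-c\le0$ throughout, or the excursion contains a point with $\|x\|\lesssim T$. In the second case, it is close to an ideal flight of duration $O(T)$. If it is complete, its average reward rate is then at most $\rho(\bar b)+O(sT^{1+\alpha})$. An incomplete last excursion earns at most $O(\Sigma)$.

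If we stop early, (11) outweighs the error $O(N\Sigma+G)$ in replacing the terminal value by the conditional discounted expectation of $v(b_{NT})$. Hence

$$v-H_{NT}v\le NT\rho\,(1+O(\varepsilon N))+O(G).$$

Subtracting the contributions of $R$ gives $\sum_{k<N}H_{kT}f(b)\lesssim\Lambda\Sigma$. By lemma 6(a), $f\ge-O(\vartheta)$ near $b$, so the same bound holds for $|f|$.

For $N/2\le k<N$, the density of $H_{kT}$ is $\gtrsim(NT)^{-1/2}$ on $|\xi|\le\sqrt{NT}$. Therefore

$$T^{-1/2}\int_{|\xi|\le\sqrt{NT}}|f|\,d\xi\lesssim N^{-1/2}\Lambda\Sigma\le\varepsilon^{1/5}\Sigma.$$

Apply lemma 7. The rest of the integral there is negligible. ∎

### 5.3 One Cycle

Suppose $(M_\gamma)$ holds. The function $g$ solves $\partial_tg=\mathcal Ag$, where $\mathcal A$ is the generator of $H$. Apply interior estimates for this equation to $g_t(b')-e^{-\delta t}[\rho(b)+T^2(b'-b)]$ on $|b'-b|\le\sqrt T$. For $t\asymp T$ we obtain

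$$\partial_tg=O(\varepsilon^\gamma\rho/T),\qquad \partial_bg=T^2+O(\varepsilon^\gamma\rho/\sqrt T).\tag{14}$$

For $t\ge KT$ with $K$ large, $\Phi(b,t)\le\Phi(b,T)-\Sigma$. It follows that $\Phi(b,\cdot)$ has a unique maximum $\varphi(b)$ on $[T/20,\infty)$. The maximum is attained at a point $t^*(b)=T(1+O(\varepsilon^\gamma))$, where $-\Phi_{tt}\asymp\rho/T$. Thus

$$\varphi(b)-\Phi(b,t)\gtrsim\Sigma\min\{1,(t-t^*)^2/T^2\}\qquad(t\ge T/20).\tag{15}$$

Since $\varphi''=\Phi_{bb}+\Phi_{bt}^2/|\Phi_{tt}|$ and $\mathcal A\Phi=-\delta R-g$, the estimates (14) also give

$$\mathcal A\varphi=-(1+o(1))\rho.\tag{16}$$

Lemmas 4(a) and 6(a) give $-O(\vartheta)\le v-\varphi\lesssim G$.

Start an optimal plan at a regular state. The *launch* is the first time $\tau'$ at which $q\ge h$ and $a\ge T/20$. The *landing* is the next time $\tau$ at which $q\le h$. Let $F'$ be the event that one of the following occurs:

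- there is no launch before time $\Lambda^2T$;
- consumption at heights above $h$ exceeds $s$ up to the launch;
- the launch speed exceeds $\Lambda T$;
- the event $F$ of lemma 6(d) occurs after the launch.

**Lemma 9** *Under $(M_\gamma)$, we have $|v-\varphi|\lesssim\vartheta$. From every regular state, $\Pr(F')\lesssim T^{0.002}$ and*

$$E\Big[\mathbf 1_{F'^c}\Big(\frac{\tau'}T+\min\Big\{1,\frac{(t(x_{\tau'})-t^*(b_{\tau'}))^2}{T^2}\Big\}\Big)\Big]\lesssim T^{0.002}.$$

Proof. Stop at the launch, or earlier if one of the first two alternatives occurs. Before stopping, $q\le(1+o(1))T^2/800$, so the reward rate is at most $\rho/4$. By (16) and Dynkin's formula, each unit of elapsed time lowers the resulting upper bound on $U-\varphi$ by at least $\rho/2$.

In each of the first three alternatives, the loss is $\gtrsim\Lambda^2\Sigma$. This follows from the elapsed time, from (11), and from lemma 6(b), respectively. It exceeds the possible terminal gain $O(G)$.

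Otherwise the launch height is $O(sT)$. Indeed, an excursion that began below the launch speed can have increased $\sqrt{2I}$ by only $O(s)$. So lemma 6(d) and (15) apply at the launch.

Writing $\mathcal E$ for the expectation in the statement, we conclude that

$$U(b,x)\le\varphi(b)+O(\vartheta)-K^{-1}\Sigma\,\big(\Pr(F')+\mathcal E\big).$$

Taking $x=0$ gives $v\le\varphi+O(\vartheta)$. For a general regular state, (13) gives $U\ge\varphi-O(\vartheta)$, and the remaining assertions follow. ∎

**Proposition 3** *For small $b>0$, we have $t^*(b)\sim T$ and $dt^*/db\asymp T/b$. From a regular state, with probability $1-O(T^{0.001})$, an optimal plan lands at a time*

$$\tau=t^*(b)+O(T^{1.0005}).$$

*On that event, the landing state is regular and has height $h$, and $q>4h$ on $[T^{1.0002},\tau-T^{1.0002}]$.*

Proof. Suppose $(M_\gamma)$ holds with $\gamma<1$. For $|b'-b|\le\varepsilon^\gamma b$, we have $t^*(b')=T(1+O(\varepsilon^\gamma))$. Lemma 9 then gives

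$$|f(b')|\le\varphi(b')-\Phi(b',T)+O(\vartheta)\lesssim\varepsilon^{2\gamma}\Sigma.$$

This range includes $|\xi|\le\varepsilon^{\gamma-1}\sqrt T$. Lemma 7 therefore yields $(M_{2\gamma})$. Three applications, starting from lemma 8, yield $(M_{8/5})$.

Now (14) gives $\partial_bg=(1+o(1))T^2$. Since $R_{bt}=3t^2$ and $R_{tt}(b,T)=-2\alpha bT$,

$$\frac{dt^*}{db}=-\frac{\Phi_{bt}}{\Phi_{tt}}\sim\frac{3T^2-T^2}{2\alpha bT}.$$

By lemma 9 and Markov's inequality, with probability $1-O(T^{0.001})$ the event $F'$ does not occur, $\tau'\le T^{1.001}$, and $|t(x_{\tau'})-t^*(b_{\tau'})|\le T^{1.0005}$.

Apart from a negligible event, $|b_{\tau'}-b|\le\varepsilon^{-1}T^{0.5005}$. Since $T/b=\varepsilon\sqrt T$, this changes $t^*$ by $O(T^{1.0005})$. The remaining claims follow by comparison with the ideal flight. ∎

**Lemma 10** *From a $b$-good state with $b>0$, an optimal plan reaches a regular state within time $\Delta^*$ with probability $1-O(T^{0.001})$.*

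Proof. Put $\varrho=T^{0.999}/(2K_0)$, and divide $[0,\Delta^*]$ into intervals of length $K\varrho$, with $K$ large. Consider one such interval, containing no regular state.

If $\|x\|>K_0\varrho$ at some point at distance at least $\varrho$ from its ends, lemma 3 gives a charge $\gtrsim\varrho^{3+\alpha}$.

Otherwise, in the middle part, the strip $0\le q\le h$ can be crossed only upward, at speed above $s/2$. So one of two things happens on a subinterval of length at least $K\varrho/3$. Either $q<0$ and $\|x\|>\ell/2$, or $q>h$ and the bound on speed forces consumption $\gtrsim\varrho$. By (12) and (3), the charge is again $\gtrsim\varrho^{3+\alpha}$.

The total charge is thus $\gtrsim\Delta^*\varrho^{2+\alpha}\gtrsim T^{-0.002}G^*$. Compare this with lemma 5. ∎

## 6 Nonexistence of Admissible Optimal Policies

**Theorem 2** *For the market and felicity constructed above, and for every $(p,x)$, no optimal plan is strong.*

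Proof. Suppose a strong optimal plan exists. Take $w_1=2^{-k}w_0$ very small. By corollary 1, after conditioning on a suitable history, we may assume that the plan starts at a $w_1$-good state with $b=0$. It is then an optimal plan and a nonanticipating function of the path of $b$. Define

$$n_j=w_j^{-\kappa/400},\qquad w_{j+1}=w_j/n_j.$$

The sums $\sum_j1/n_j$ and $\sum_jw_j^\gamma$, for fixed $\gamma>0$, tend to zero with $w_1$.

*Step 1: the state early in an excursion.* A *$j$-attempt* runs from a zero of $b$ until $|b|=w_j$. The first starts at time zero, and each later one starts at the first zero after its predecessor ends. Let $\zeta_1$ be the first time $|b|=w_1$. Let $\zeta_j$ be the end of the last $j$-attempt up to $\zeta_1$.

Given the history at its end, an attempt is the last one with probability $w_j/w_1$. Summing over attempts gives the following principle. A bound on the probability of an event within an attempt, conditional on the history at its start, also holds for the last attempt.

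Consider a $j$-attempt that starts $w_j$-good. With probability $1-O(1/n_j)$, all of the following hold:

- it lasts at most $n_jw_j^2$;
- its first $(j+1)$-attempt lasts longer than $\Delta^*(w_j)\asymp w_j^2n_j^{-4}$;
- that $(j+1)$-attempt is not its last one;
- $D\le n_j^{40}G^*(w_j)$ from time $\Delta^*(w_j)$ to its end.

The first three are elementary estimates for $b$. The fourth follows from $O(n_j^5)$ successive applications of lemma 5.

On this event, the attempt ends $w_j$-good. Its last $(j+1)$-attempt starts $w_{j+1}$-good, because $G^*(w_j)\le n_j^8G^*(w_{j+1})$. Hence the states at all the times $\zeta_j$ are $w_j$-good with probability $1-O(\sum1/n_j)$.

*Step 2: two copies.* Let $Q$ be the law conditioned on $b_{\zeta_1}=+w_1$, an event of probability $1/2$. Under $Q$, given the history at $\zeta_j$, the path continues as $b$ conditioned to reach $w_1$ before $0$. Its density with respect to the unconditioned law is $b_t/w_j$ up to time $\zeta_1$. Two consequences will be used.

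First, an event determined before $b$ doubles has conditional $Q$-probability at most twice its unconditioned probability. Second, the pieces of the path on the *windows* $[\zeta_{j+1},\zeta_j]$ are independent of one another and of the earlier history.

Fix $N\ge2$. Form a second path by resampling window $N$ independently, keeping everything before and after it. Both paths have law $Q$. Apply the strong plan to each, and mark the second copy by primes. Align the two time axes at $\zeta_N$. From then on the copies see the same prices.

Let $X$ be the continuous path $(q_{(\zeta_1-t)^+})_{0\le t\le4T(w_1)}$. Let $\mathcal H_N$ be generated by the price path up to its last zero before $\zeta_1$, together with the price path after $\zeta_N$, read from that time on. These $\sigma$-fields increase and generate the whole path. Any $\mathcal H_N$-measurable variable takes the same value in both copies. Since $X$ is a function of the path, martingale convergence gives

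$$\|X-X'\|_\infty\to0\quad\text{in probability as }N\to\infty.\tag{17}$$

We shall contradict (17).

*Step 3: the recursion.* In each copy, let $\tau_0$ be the first regular time after $\zeta_{N+1}$. Let $\tau_{k+1}$ be the landing of the cycle started at $\tau_k$. Define the *ticks*

$$t_{k+1}=\tau_k+t^*(b_{\tau_k}).$$

The tick $t_{k+1}$ is known at time $\tau_k$.

With $Q$-probability $1-O(1/n_j)$, window $j$ lasts at most $n_jw_j^2$, and $b$ stays above $w_{j+2}$ in it. It then contains at most $w_j^{-2\kappa}$ cycles of the kind described in proposition 3.

Apply step 1, lemma 10, proposition 3, and a union bound. With probability tending to one as $w_1\to0$, uniformly in $N$, all cycles that start before $\zeta_1$, in both copies, are of that kind. We may include in this event that $b$ changes by a factor $1+o(1)$ during the wait for $\tau_0$ and during each cycle. It is then immaterial at which of a few neighboring cycles $T$ is evaluated.

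We may also require $|b_{\tau_k}-b_{t_k}|\le\varepsilon^{-1}T^{0.50025}$, since this fails with negligible probability. Put $e=T^{1.0002}$ and $d=T^{1.0001}$. For $k\ge1$ we obtain

$$|\tau_k-t_k|\le e,\qquad |t_{k+1}-t_k-t^*(b_{t_k})|\le e.\tag{18}$$

*Step 4: the ticks stay apart.* Say that two ticks, one from each copy and both at or after $\zeta_N$, *collide* if they are within $d$ of each other. We bound the probability of a first collision on the event of step 3.

Suppose first that one of the two is the first tick of its copy after $\zeta_N$. Say it is $t'_{l+1}$, with $t'_l<\zeta'_N$. Condition on the whole of the other copy. That copy has $O(1)$ ticks within $3T(w_N)$ after $\zeta_N$, and their offsets from $\zeta_N$ are now fixed.

By (18), a collision requires the hitting time $\zeta_N'$ to lie in one of $O(1)$ intervals of length $O(d)$ determined at time $t'_l$. At distance $\xi$ from the level $w_N$, the density of the hitting time is $O(\xi^{-2})$. Given the history at $\tau'_{l-1}$, the density of $b'_{t'_l}$ is $O(T^{-1/2})$. So, for each $l$, the probability is

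$$\lesssim T^{-1/2}\int_0^\infty\min(1,d/\xi^2)\,d\xi\lesssim(d/T)^{1/2}.$$

In every other case, the first collision is between ticks $t_{k+1}$ and $t'_{l+1}$ whose predecessors are after $\zeta_N$ and have not collided. By symmetry, assume $t_k>t'_l+d$. There are $O(1)$ relevant values of $l$ for each $k$.

At the stopping time $t_k-d/2$, both $t_k$ and $t'_{l+1}$ are already known, because $e=o(d)$. The conditional density of $b_{t_k}$ is $O(d^{-1/2})$. By (18) and proposition 3, a collision requires $b_{t_k}$ to lie in a known interval of length $O(db/T)$. Its probability is therefore

$$\lesssim\sqrt d\,b/T=T^{0.00005}/\varepsilon.$$

Summing over cycles and windows, the probability of a collision is $\lesssim\sum_jw_j^{0.0001-3\kappa}$. This is small with $w_1$, uniformly in $N$.

*Step 5: conclusion.* Fix $w_1$ so small that, for every $N$, with probability at least $1/2$ the event of step 3 holds and there is no collision.

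On this event, the last five cycles before $\zeta_1$ have $b\sim w_1$. The first copy therefore lands at some time between $1.5\,T(w_1)$ and $3.5\,T(w_1)$ before $\zeta_1$, at height $(1+o(1))h(w_1)$. By (18), that time is at least $d/2$ away from every landing of the second copy. By proposition 3, the second copy is then at height above $3h(w_1)$.

Thus $\|X-X'\|_\infty\ge h(w_1)$ with probability at least $1/2$, for every $N$. This contradicts (17). ∎

Proof of Theorem 1. Lemma 1 gives the properties of $u$. Choose $p$ as in proposition 1(c). The utility of a weak policy is at most its payoff plus $pW$, and hence at most $V+pW=J$. Equality forces its consumption to be an optimal plan. Theorem 2 now gives (i).

For (ii), take the optimal plan with the representation property. It costs $W$, so it can be financed with the stock and the bond. Its mean grows polynomially by (2), and its utility is $J$.

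For (iii), the right-continuous version of such a limit would be a strong plan. By bounded convergence and Fatou's lemma, its payoff would be at least $J-pW=V$. This contradicts theorem 2. ∎

## 7 Concluding Remarks

The hypotheses of HHZ do not imply the existence of an optimal admissible policy, so the existence assumption in their theorems on convergence of policies is a real restriction. In our example, a numerical scheme may approximate the value and supply nearly optimal policies. By theorem 1(iii), however, the consumption paths that those policies generate from a common price history cannot converge in probability.

The example uses particular decay rates and a small interest rate and Sharpe ratio. Its felicity is $C^1$ but not $C^2$. We have not decided whether nonexistence can occur for smooth separately concave felicities, or in every market.
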